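# A short convergence proof for Mann-type algorithms for the split variational inequality problem, with a corrected step-size range

Claude

*Autonomous unpublished manuscript*

**Abstract:** Madu, Iyiola and Wade state weak convergence theorems for three self-adaptive algorithms for the split variational inequality problem with inverse strongly monotone operators. As printed, these theorems are false. We correct them and give one short proof for all three. The proof follows the larger of two distances to a solution and treats the averaging steps by the triangle inequality alone. We keep the original setting but require that the projection parameter $\lambda$ be positive and that the step factors satisfy $\limsup\rho_n<2-\lambda/(2\alpha_2)$, where $\alpha_2$ is the inverse strong monotonicity constant of the second operator. The printed bound $2$ is recovered whenever the firm nonexpansiveness invoked in the original proof holds. The main iterates then converge weakly to a solution for all weights $\beta_n$ allowed in the original statements, and so do the auxiliary iterates if $\sum\beta_n=\infty$. Examples show that none of the three corrections can be omitted and that the bound on $\rho_n$ cannot be raised in general.

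**Keywords:** split variational inequality; self-adaptive step size; inertial algorithm; weak convergence; averaging inequality

**Mathematics Subject Classification:** 47J25, 65K15, 47H09

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, operators $f:H_1\to H_1$ and $g:H_2\to H_2$, and a bounded linear map $A:H_1\to H_2$. Write
$$VI(C,f)=\{z\in C:\langle f(z),x-z\rangle\ge0\text{ for all }x\in C\},$$
and define $VI(Q,g)$ likewise. The split variational inequality problem (SVIP) of Censor, Gibali and Reich [1] asks for a point of
$$\Gamma=\{z\in VI(C,f):Az\in VI(Q,g)\}.$$

For $f=g=0$ this is the split feasibility problem. Byrne [2] solved it by the CQ algorithm, and López et al. [3] supplied a step size that does not involve $\|A\|$. For $\alpha_1$- and $\alpha_2$-inverse strongly monotone $f$ and $g$, Censor et al. [1] studied
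$$x_{n+1}=G\big(x_n-\gamma A^*(I-T)Ax_n\big),\qquad G=P_C(I-\lambda f),\quad T=P_Q(I-\lambda g),\tag{1.1}$$
under the condition
$$\langle f(x),Gx-z\rangle\ge0\quad\text{for all }x\in H_1,\ z\in VI(C,f).\tag{1.2}$$
Moudafi [4] avoided (1.2) by using averaged operators. Cui and Wang [5] extended the self-adaptive step to split fixed point problems with demicontractive operators.

Madu, Iyiola and Wade [6] combined (1.1) with a two-sequence averaging scheme, which they take from the work of Cholamjiak, Shehu and Yao [7] on split feasibility:
$$
\begin{cases}
y_n=(1-\beta_n)x_n+\beta_n\omega_n,\\[2pt]
x_{n+1}=G\big(y_n-\tau_nA^*(I-T)Ay_n\big),\qquad \tau_n=\dfrac{\rho_n\|(I-T)Ay_n\|^2}{\|A^*(I-T)Ay_n\|^2},\\[2pt]
\omega_{n+1}=(1-\beta_n)\omega_n+\beta_nx_n.
\end{cases}\tag{1.3}
$$
Their main result [6, Theorem 3.2] assumes $\Gamma\ne\emptyset$, condition (1.2), $\beta_n\in[0,1)$, and
$$0\le\lambda\le2\min\{\alpha_1,\alpha_2\},\qquad 0<\liminf\rho_n\le\limsup\rho_n<2,\qquad\limsup\beta_n<1.$$
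It asserts that $\{x_n\}$ and $\{\omega_n\}$ converge weakly to a point of $\Gamma$.

**This statement is false, so it cannot be proved as printed.** Take $H_1=H_2=C=Q=\mathbb R$, $A=g=I$, $f=0$, $\lambda=2$, $\rho_n=3/2$ and $\beta_n=0$. Then $\Gamma=\{0\}$ and $x_{n+1}=-2x_n$. The faulty step is the assertion, made after [6, (3.16)], that $I-T$ is firmly nonexpansive. Section 4 shows that the statement fails for every admissible $\lambda$, and that its conclusion about $\{\omega_n\}$ can fail when $\sum\beta_n<\infty$.

The argument in [6] uses the energy $\|x_n-z\|^2+\|\omega_n-z\|^2$. It deduces $x_n-\omega_n\to0$, identifies cluster points by contradiction along nested subsequences, and then extracts $\lim\|x_n-z\|$ from the energy. It treats only the cases $\liminf\beta_n>0$ and $\beta_n\equiv0$. A variant of (1.3) requires a second energy with three terms, together with monotone weights.

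**Question:** What is the correct form of these theorems, and can one short argument prove it for all admissible weights?

We prove the theorems of [6] with three corrections:
$$\lambda>0,\qquad \limsup\rho_n<2-\frac{\lambda}{2\alpha_2},\qquad \sum\beta_n=\infty\ \text{ for the conclusion about }\{\omega_n\}\text{ only}.$$
The proof has the following features.

- The averaging is handled by Lemma 2.4, a few lines about $\max\{\|x_n-z\|,\|\omega_n-z\|\}$. We never need $x_n-\omega_n\to0$.
- There is no case distinction on $\beta_n$, so sequences with $\liminf\beta_n=0$ are covered.
- The same lemma serves all three algorithms of [6]. For the third, the weights need not be monotone.
- The whole range $\limsup\rho_n<2$ is retained whenever $I-T$ is firmly nonexpansive.
- Apart from basic Hilbert space facts, everything used is proved below.

Several ingredients come from earlier work. The descent estimate for the adaptive step follows [3, 5]. The constant in Lemma 2.3 is the averagedness constant of Ogura and Yamada [8], shown to be tight by Huang, Ryu and Yin [9]. Combettes and Pennanen [10] and Combettes and Glaudin [11] treat general iterations on averages of past iterates. There, convergence of the distances to a solution rests on a hypothesis about the averaging weights, and Lemma 2.4 does the corresponding work here.

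The closest antecedent of Lemma 2.4 is the theory of recurrent averaging inequalities of Proskurnikov, Calafiore and Cao [12]. They note that the maximum is nonincreasing, prove convergence under reciprocity conditions, and apply this to common fixed points in $\mathbb R^d$. Our condition on the weights is a one-sided relative of the cut-balance condition of Hendrickx and Tsitsiklis [13]. Our contribution is the direct two-sequence estimate, the resulting proof, and the corrections.

Section 2 contains the lemmas and Section 3 the algorithms and their convergence. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Preliminaries

In this section $H$ is a real Hilbert space and $D\subseteq H$ is nonempty, closed and convex. Weak convergence is written $\rightharpoonup$.

### 2.1. Definitions

**Definition 2.1.** For $\eta>0$, an operator $h:H\to H$ is *$\eta$-inverse strongly monotone* ($\eta$-ISM) if
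$$\langle h(u)-h(v),u-v\rangle\ge\eta\|h(u)-h(v)\|^2\quad\text{for all }u,v\in H.$$
A $1$-ISM operator is called *firmly nonexpansive*.

**Remark 2.2.** The metric projection $P_Dx$ is the unique point of $D$ satisfying
$$\langle x-P_Dx,P_Dx-y\rangle\ge0\quad\text{for all }y\in D.\tag{2.1}$$
Hence, for $\lambda>0$, the fixed points of $P_D(I-\lambda h)$ are exactly the points of $VI(D,h)$. Also, expanding $\|(v-z)-(v-v')\|^2$ shows that
$$\langle v-v',v-z\rangle\ge\sigma\|v-v'\|^2\ \Longrightarrow\ \|v'-z\|^2\le\|v-z\|^2-(2\sigma-1)\|v-v'\|^2.\tag{2.2}$$

### 2.2. Useful lemmas

The first lemma is known (see [8] for (i) and [1] for (ii)). We include a direct proof.

**Lemma 2.3.** *Let $h$ be $\eta$-ISM, let $0<\lambda\le2\eta$, and put $S=P_D(I-\lambda h)$.*

*(i) The operator $I-S$ is $\big(1-\frac{\lambda}{4\eta}\big)$-ISM.*

*(ii) If $q\in D$ and $\langle h(v),Sv-q\rangle\ge0$, then $\langle v-Sv,v-q\rangle\ge\|v-Sv\|^2$.*

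*(iii) If $v_n\rightharpoonup v$ and $(I-S)v_n\to0$, then $v\in VI(D,h)$.*

*Proof.* (i) Put $r=(I-S)u-(I-S)v$ and $k=h(u)-h(v)$. Adding two instances of (2.1) gives $\langle r-\lambda k,Su-Sv\rangle\ge0$. Since $Su-Sv=u-v-r$,
$$\langle r,u-v\rangle\ge\|r\|^2+\lambda\big(\eta\|k\|^2-\langle k,r\rangle\big)\ge\Big(1-\frac{\lambda}{4\eta}\Big)\|r\|^2 .$$

(ii) By (2.1), $\langle v-Sv,Sv-q\rangle\ge\lambda\langle h(v),Sv-q\rangle\ge0$. Add $\|v-Sv\|^2$ to both sides.

(iii) By (i),
$$\tfrac12\|(I-S)v_n-(I-S)v\|^2\le\langle (I-S)v_n-(I-S)v,v_n-v\rangle\to0 .$$
Thus $Sv=v$. □

The next lemma is the key step.

**Lemma 2.4.** *Let $K>0$ and let $a_n,b_n\in[0,1]$ satisfy $a_n\le K\min\{1-a_n,b_n\}$. Suppose that $z\in H$ and that, for all $n$,*
$$y_n=(1-a_n)x_n+a_nw_n,\qquad w_{n+1}=(1-b_n)w_n+b_nx_n,\qquad\|x_{n+1}-z\|\le\|y_n-z\|.$$
*Then $\|x_n-z\|$ and $\|y_n-z\|$ converge to the same finite limit.*

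*Proof.* Put $M_n=\max\{\|x_n-z\|,\|w_n-z\|\}$ and $d_n=M_n-\|x_n-z\|\ge0$. The triangle inequality gives
$$\|x_{n+1}-z\|\le\|y_n-z\|\le M_n-(1-a_n)d_n,\qquad\|w_{n+1}-z\|\le M_n-b_nd_n .$$
Therefore $M_n-M_{n+1}\ge\min\{1-a_n,b_n\}\,d_n\ge a_nd_n/K$. As $M_n-(1-a_n)d_n=\|x_n-z\|+a_nd_n$, we get
$$\|x_{n+1}-z\|\le\|y_n-z\|\le\|x_n-z\|+K(M_n-M_{n+1}).\tag{2.3}$$
So the nonnegative sequences $M_n$ and $\|x_n-z\|+KM_n$ are both nonincreasing. Hence $\|x_n-z\|$ converges, and (2.3) forces $\|y_n-z\|$ to the same limit. □

The last two lemmas are classical.

**Lemma 2.5** (Opial [14])**.** *Let $\emptyset\ne F\subseteq H$. Suppose that $\|y_n-z\|$ converges for each $z\in F$ and that all weak sequential cluster points of $\{y_n\}$ lie in $F$. Then $\{y_n\}$ converges weakly to a point of $F$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $p,q$ coincide. The quantity
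$$2\langle y_n,p-q\rangle=\|y_n-q\|^2-\|y_n-p\|^2+\|p\|^2-\|q\|^2$$
converges. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, and $p=q$. □

**Lemma 2.6.** *Let $w_{n+1}=(1-b_n)w_n+b_nx_n$ with $b_n\in[0,1]$ and $\sum b_n=\infty$. If $x_n\rightharpoonup x^*$, then $w_n\rightharpoonup x^*$.*

*Proof.* Fix $v\in H$ and $\varepsilon>0$, and choose $N$ with $|\langle x_n-x^*,v\rangle|\le\varepsilon$ for $n\ge N$. By induction, for $n\ge N$,
$$|\langle w_n-x^*,v\rangle|\le\varepsilon+|\langle w_N-x^*,v\rangle|\prod_{k=N}^{n-1}(1-b_k).$$
The product tends to $0$. □

## 3. Main results: algorithms and convergence analysis

### 3.1. The algorithms

Let $f$ be $\alpha_1$-ISM, let $g$ be $\alpha_2$-ISM, and define $G$ and $T$ by (1.1).

**Assumption A.**

- **(A1)** $\Gamma\neq\emptyset$ and $0<\lambda\le2\min\{\alpha_1,\alpha_2\}$.
- **(A2)** Condition (1.2) holds, or $\lambda<2\alpha_1$.
- **(A3)** $\rho_n>0$ and $0<\liminf\rho_n\le\limsup\rho_n<2\kappa$, where $\kappa>0$ is any constant such that
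$$\langle v-Tv,v-q\rangle\ge\kappa\|v-Tv\|^2\quad\text{for all }v\in H_2,\ q\in VI(Q,g).\tag{3.1}$$

For $y\in H_1$ and $r=(I-T)Ay$, set
$$U_n(y)=G\big(y-\tau_n(y)A^*r\big),\qquad \tau_n(y)=\begin{cases}\rho_n\|r\|^2/\|A^*r\|^2,&r\ne0,\\0,&r=0.\end{cases}$$
This is well defined: for $z\in\Gamma$, (3.1) gives $\langle A^*r,y-z\rangle\ge\kappa\|r\|^2$, so $r\neq0$ implies $A^*r\ne0$. The rule agrees with that of [6] wherever the latter is defined.

The three algorithms of [6] are listed below. We allow arbitrary starting points.

**Algorithm 3.1.** Given $x_0,\omega_0\in H_1$ and $\beta_n\in[0,1)$, compute
$$y_n=(1-\beta_n)x_n+\beta_n\omega_n,\qquad x_{n+1}=U_n(y_n),\qquad\omega_{n+1}=(1-\beta_n)\omega_n+\beta_nx_n .$$

**Algorithm 3.2.** Given $\omega_{-1},\omega_0\in H_1$ and $\beta_n\in(0,1)$ for $n\ge-1$, compute
$$y_{n-1}=\omega_n+\frac{1-2\beta_{n-1}}{\beta_{n-1}}(\omega_n-\omega_{n-1}),\qquad x_n=U_n(y_{n-1}),\qquad\omega_{n+1}=(1-\beta_n)\omega_n+\beta_nx_n .$$

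**Algorithm 3.3.** Given $x_0,\omega_0\in H_1$ and $\beta_n\in[0,1]$, compute
$$y_n=(1-\beta_n)x_n+\beta_n\omega_n,\qquad x_{n+1}=U_n(y_n),\qquad\omega_{n+1}=(1-\beta_{n+1})\omega_n+\beta_{n+1}x_{n+1}.$$

**Remark 3.1.**

(a) By Lemma 2.3(i), inequality (3.1) always holds with $\kappa=1-\lambda/(4\alpha_2)$. So (A3) adds no hypothesis on $g$, and it always permits $\limsup\rho_n<2-\lambda/(2\alpha_2)$.

(b) If $I-T$ is firmly nonexpansive, as the proof in [6] supposes, then (3.1) holds with $\kappa=1$ and (A3) is the printed range. This is the case when $g=0$. By Lemma 2.3(ii), one may also take $\kappa=1$ when $g$ satisfies the analogue of (1.2).

(c) For general $g$, the printed range of $\rho_n$ becomes valid if the step is multiplied by $1-\lambda/(4\alpha_2)$.

(d) The paper [6] also lists monotonicity and continuity conditions on $A$. We do not need them.

### 3.2. Convergence analysis

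#### 3.2.1. Convergence of Algorithm 3.1

**Theorem 3.2.** *Let Assumption A hold and let $\limsup\beta_n<1$. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge weakly to the same point $x^*\in\Gamma$. If $\sum\beta_n=\infty$, then also $\omega_n\rightharpoonup x^*$.*

*Proof.* After discarding finitely many indices, we may assume that $0<\underline\rho\le\rho_n\le\bar\rho<2\kappa$ and $\beta_n\le\bar\beta<1$ for all $n$. Write
$$r_n=(I-T)Ay_n,\qquad\tau_n=\tau_n(y_n),\qquad u_n=y_n-\tau_nA^*r_n,$$
so that $x_{n+1}=Gu_n$. Let $z\in\Gamma$.

*Step 1: descent.* Since $\|y_n-u_n\|^2=\rho_n\tau_n\|r_n\|^2$, inequality (3.1) gives
$$\langle y_n-u_n,y_n-z\rangle=\tau_n\langle r_n,Ay_n-Az\rangle\ge\frac{\kappa}{\bar\rho}\,\|y_n-u_n\|^2 .$$
Lemma 2.3 gives
$$\langle u_n-x_{n+1},u_n-z\rangle\ge\sigma\|u_n-x_{n+1}\|^2,$$
with $\sigma=1$ if (1.2) holds and $\sigma=1-\lambda/(4\alpha_1)$ otherwise. By (A2) and (A3), the constant $c=2\min\{\kappa/\bar\rho,\sigma\}-1$ is positive. Two applications of (2.2) yield
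$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-c\big(\|y_n-u_n\|^2+\|u_n-x_{n+1}\|^2\big).\tag{3.2}$$

*Step 2: the residuals vanish.* By (3.2), Lemma 2.4 applies with $w_n=\omega_n$, $a_n=b_n=\beta_n$ and $K=1/(1-\bar\beta)$. So $\|x_n-z\|$ and $\|y_n-z\|$ have a common finite limit. Returning to (3.2), we obtain
$$y_n-u_n\to0,\qquad (I-G)u_n=u_n-x_{n+1}\to0 .\tag{3.3}$$
Whenever $r_n\ne0$,
$$\|y_n-u_n\|=\frac{\rho_n\|r_n\|^2}{\|A^*r_n\|}\ge\frac{\underline\rho\,\|r_n\|}{\|A\|}.$$
Hence $(I-T)Ay_n=r_n\to0$ as well.

*Step 3: weak convergence.* If $y_{n_j}\rightharpoonup p$, then $u_{n_j}\rightharpoonup p$ and $Ay_{n_j}\rightharpoonup Ap$. Lemma 2.3(iii), applied to $G$ and to $T$, shows that $p\in\Gamma$. Since $z\in\Gamma$ was arbitrary, Lemma 2.5 gives $y_n\rightharpoonup x^*\in\Gamma$. By (3.3), $x_{n+1}-y_n\to0$, so $x_n\rightharpoonup x^*$. The last assertion follows from Lemma 2.6. □

#### 3.2.2. Convergence of Algorithm 3.2

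**Theorem 3.3.** *Let Assumption A hold and let $\limsup\beta_n<1$. Then the conclusions of Theorem 3.2 hold for Algorithm 3.2.*

*Proof.* We use the reduction observed in [6]. For $n\ge0$,
$$y_n=\omega_n+\frac{1-\beta_n}{\beta_n}(\omega_{n+1}-\omega_n)=(1-\beta_n)x_n+\beta_n\omega_n .$$
So the iterates are those of Algorithm 3.1, started at $(x_0,\omega_0)$ and with $\rho_{n+1}$ in place of $\rho_n$. □

#### 3.2.3. Convergence of Algorithm 3.3

**Theorem 3.4.** *Let Assumption A hold. Then the conclusions of Theorem 3.2 hold for Algorithm 3.3, for every sequence $\{\beta_n\}\subseteq[0,1]$.*

*Proof.* For $n\ge1$ put $w_n=\omega_{n-1}$, $b_n=\beta_n$ and $a_n=\beta_n(1-\beta_n)$. Then
$$w_{n+1}=(1-b_n)w_n+b_nx_n,\qquad y_n=(1-\beta_n)x_n+\beta_nw_{n+1}=(1-a_n)x_n+a_nw_n .$$
Since $a_n\le b_n$ and $a_n\le\frac14$, the weight condition of Lemma 2.4 holds with $K=1$. The proof of Theorem 3.2 uses the averaging steps only through Lemmas 2.4 and 2.6, so it applies with these weights. □

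For the nondecreasing weights of [6, Theorem 3.4], the condition $\sum\beta_n=\infty$ excludes only $\beta_n\equiv0$.

## 4. Examples

Each example below satisfies the printed hypotheses of [6]. The spaces are finite-dimensional and $A$ is an orthogonal projection, so the conditions mentioned in Remark 3.1(d) hold too.

**Example 4.1 (the bound on $\rho_n$).** Fix $\lambda\in(0,2]$ and $\rho\in(2-\lambda/2,\,2)$, and let $\rho_n\equiv\rho$. In $H_1=H_2=\mathbb R^2$, for $t>0$, take
$$e=(1,t),\quad e'=(-1,t),\quad C=\mathbb Re,\quad Q=\mathbb Re',\quad A=P_C,\quad f=0,\quad g(v_1,v_2)=(v_1,0).$$
We may take $\alpha_1=\alpha_2=1$. Condition (1.2) holds and $\Gamma=\{0\}$.

With $\delta=(2-\lambda)/(1+t^2)$ we have $Te=(1-\delta)e'$. Thus $r=e-Te=(2-\delta,\delta t)$ satisfies
$$\langle r,e\rangle=4-\lambda-2\delta>0,\qquad\|r\|^2=4-(2+\lambda)\delta .$$
Since $T$ is linear and $A^*r=\langle r,e\rangle e/\|e\|^2$, we get $U_n(y)=\mu y$ for $y\in C$, where
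$$\mu=1-\rho\,\frac{\|r\|^2}{\langle r,e\rangle}\ \longrightarrow\ 1-\frac{4\rho}{4-\lambda}<-1\qquad(t\to\infty).$$
Fix $t$ so large that $\mu<-1$. With $\beta_n\equiv0$ and $x_0=\omega_0=e$, Algorithms 3.1 and 3.3 give $x_n=\mu^ne$, which diverges.

Divergence persists for small constant weights $\beta_n\equiv\beta>0$. Algorithm 3.1 then gives $x_n=\xi_ne$ with $\xi_0=1$ and $\xi_1=\mu$. The scalars $\xi_n$ obey the linear recurrence with characteristic polynomial
$$\chi(s)=s^2-(1+\mu)(1-\beta)s+\mu(1-2\beta).$$
For small $\beta$,
$$\chi(-1)=2-\beta+\mu(2-3\beta)<0,\qquad\chi(0)<0,\qquad\chi(1)=\beta(1-\mu)>0 .$$
So $\xi_n=c_1s_1^n+c_2s_2^n$ with $s_1<-1$ and $0<s_2<1$. As $\xi_0$ and $\xi_1$ have opposite signs, $c_1\ne0$, and $\|x_n\|\to\infty$. Algorithm 3.2 with $\omega_{-1}=\omega_0=e$ produces the same orbit, shifted by one index.

Replacing $g$ by $g/\alpha_2$ and $\lambda$ by $\alpha_2\lambda$ gives such an example for any $\alpha_2>0$. Hence, for each $\lambda\in(0,2\alpha_2]$, the bound $2-\lambda/(2\alpha_2)$ cannot be raised in a theorem that covers all data and all admissible weights.

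**Example 4.2 (the condition $\sum\beta_n=\infty$).** Let $H_1=H_2=\mathbb R$, $A=I$, $C=Q=\{0\}$ and $f=g=0$, so that $\Gamma=\{0\}$. From $x_0=\omega_0=1$, Algorithm 3.1 gives, for $n\ge1$,
$$x_n=0,\qquad\omega_n=\prod_{k=1}^{n-1}(1-\beta_k).$$
Thus $\{\omega_n\}$ converges to a solution if and only if $\sum\beta_n=\infty$.

**Example 4.3 (the condition $\lambda>0$).** Let $H_1=H_2=C=\mathbb R$, $Q=(-\infty,1]$, $A=f=I$, $g=0$ and $\lambda=0$. Then (1.2) holds and $\Gamma=\{0\}$. With $\rho_n\equiv\frac12$, $\beta_n\equiv0$ and $x_0=\omega_0=2$, Algorithm 3.1 gives $x_n=1+2^{-n}\to1\notin\Gamma$.

## 5. Conclusions

The convergence theorems of [6] do not hold as printed. They hold once $\lambda>0$ and $\limsup\rho_n<2-\lambda/(2\alpha_2)$ are required, with $\sum\beta_n=\infty$ added for the auxiliary sequence. Each of these corrections is needed. All three corrected theorems follow from the descent estimate (3.2) and the comparison (2.3).

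We do not treat the borderline value $\limsup\rho_n=2-\lambda/(2\alpha_2)$ for general $g$. Particular operators or weights may also allow larger steps, as Remark 3.1(b) illustrates.
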